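\documentclass[oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\fa}{\mathfrak{a}}

\begin{document}
\title[A short proof of stochastic Stackelberg--Nash null controllability]{A short proof of Stackelberg--Nash null controllability for stochastic heat equations with dynamic boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Oukdach, Boulite, Elgrou and Maniar on the Stackelberg--Nash null controllability of a stochastic heat equation with dynamic boundary conditions and bounded adapted coefficients. As in their work, one leader acts locally in the drift and two act on the whole bulk and boundary noise. The two followers share an observation region that meets the region of the first leader, and their targets decay at the final time. The proof assumes no stochastic Carleman estimate: we subtract an explicit stochastic convolution from each adjoint state and apply the deterministic estimate for a single heat equation path by path. By using the sign of the coupling, we also remove the assumption that the followers' control costs are large.
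\end{abstract}
\maketitle

\section{Introduction}
In a multi-objective control problem, several agents act on one system and each has a cost of its own. Since these costs can rarely be minimized together, one looks for an equilibrium. In the hierarchical version, the leaders first announce a control $u$. Two followers, with costs $J_1$ and $J_2$, then choose controls $v_1$ and $v_2$ without cooperating.

\begin{df}
A pair $(v_1^\star,v_2^\star)$ is a Nash equilibrium associated with $u$ if $v_1^\star$ minimizes $J_1(u,\cdot,v_2^\star)$ and $v_2^\star$ minimizes $J_2(u,v_1^\star,\cdot)$.
\end{df}

\noindent The Stackelberg--Nash null controllability problem asks for the cheapest $u$ that brings the state to zero when the followers answer with such an equilibrium.

For deterministic parabolic equations, this problem was treated by Araruna, Fern\'andez-Cara and Santos \cite{AFS}, and with dynamic boundary conditions by Boutaayamou, Maniar and Oukdach \cite{BMO}. Oukdach, Boulite, Elgrou and Maniar \cite[Theorem 2.1]{OBEM} solved it for stochastic equations with dynamic boundary conditions; see also \cite{OBEM2}. They allow leaders in the noise, and they assume a common observation region meeting the leader's region, decaying targets, and large control costs $\beta_1,\beta_2$ for the followers. Their proof starts from two stochastic Carleman estimates, one forward and one backward, taken from \cite{BBEM}. Such estimates are substantial results. They are usually derived from a pointwise weighted identity, as in Tang and Zhang \cite{TZ}, or from a deterministic estimate through an auxiliary control problem, as in Liu \cite{Liu} and in \cite{BBEM2}.

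Here we prove the theorem of \cite{OBEM} for all $\beta_1,\beta_2>0$, keeping its other hypotheses. Besides standard well-posedness theory and It\^o's formula, we quote only the deterministic Carleman estimate of Maniar, Meyries and Schnaubelt \cite{MMS} for one heat equation without potentials. The argument has two ingredients.
\begin{enumerate}
\item[(i)] \emph{The noise can be subtracted.} For the backward adjoint state we subtract the stochastic integral in its mild formula, which It\^o's isometry bounds by the observation. For the forward adjoint state we subtract a stochastic convolution damped at the rate of the Carleman weight, which is bounded by one energy estimate. The remainders solve heat equations path by path.
\item[(ii)] \emph{The coupling has a sign.} In It\^o's formula for the product of the two adjoint states, both coupling terms are nonnegative. With a weight localized in space, this identity removes the unobserved state from the Carleman estimate. With a weight depending only on time, it gives the estimate down to $t=0$, with no smallness condition.
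\end{enumerate}

The reduction to an adjoint system and the local elimination of the unobserved state follow \cite{AFS,BMO,OBEM}; the latter device also appears in insensitizing control \cite{dT}. The idea of deducing stochastic Carleman estimates from deterministic ones is in \cite{Liu}. Subtracting a stochastic convolution, with or without damping, is classical for stochastic PDEs \cite{DZ,CF}. The positivity in (ii) is the one familiar from weighted potential games \cite{MS} and monotone forward--backward equations \cite{HP}. The closest recent work is that of L\"u and Wang \cite{LW}, who turn samplewise deterministic controls into adapted ones by conditional expectation when the noise is fully controlled. Our Lemma \ref{lm:back} is a dual counterpart of that idea. In the present game the leaders cannot cancel the multiplicative noise created by a follower's deviation. This noise appears in the forward adjoint state, and Lemma \ref{lm:for} deals with it.

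Section \ref{s2} states the theorem and Section \ref{s3} recalls standard facts. Section \ref{s4} treats the Nash equilibrium and the adjoint system. The Carleman estimates are in Section \ref{s5}, and the theorem is proved in Section \ref{s6}. Section \ref{s7} compares the proof with the original one.

\section{Formulation of the problem and main result}\label{s2}
Let $T>0$ and let $G\subset\mathbb{R}^N$, $N\ge2$, be a bounded domain with smooth boundary $\Gamma$. Write $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\Gamma$. Let $G_0,G_1,G_2,G_{1,d},G_{2,d}$ be nonempty open subsets of $G$, and let $\chi_i$ be the indicator function of $G_i$. Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\mathcal{F},\mathbb{P})$, with augmented natural filtration $\{\mathcal{F}_t\}$. The subscript $\mathcal{F}$ marks spaces of adapted processes. Set $\LL=L^2(G,dx)\times L^2(\Gamma,d\sigma)$ and
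\begin{gather*}
\mathcal{U}=L^2_\mathcal{F}(0,T;L^2(G_0))\times L^2_\mathcal{F}(0,T;L^2(G))\times L^2_\mathcal{F}(0,T;L^2(\Gamma)),\\
\mathcal{V}_i=L^2_\mathcal{F}(0,T;L^2(G_i)),\qquad \mathcal{V}_{i,d}=L^2_\mathcal{F}(0,T;L^2(G_{i,d})),\qquad i=1,2.
\end{gather*}
Given $a_1,a_2\in L^\infty_\mathcal{F}(0,T;L^\infty(G))$ and $b_1,b_2\in L^\infty_\mathcal{F}(0,T;L^\infty(\Gamma))$, the state equation is
\begin{equation}\label{state}
\begin{cases}
dy-\Delta y\,dt=(a_1y+\chi_0u_1+\chi_1v_1+\chi_2v_2)\,dt+(a_2y+u_2)\,dW&\text{in }Q,\\
dy_\Gamma-\Delta_\Gamma y_\Gamma\,dt+\partial_\nu y\,dt=b_1y_\Gamma\,dt+(b_2y_\Gamma+u_3)\,dW&\text{on }\Sigma,\\
y_\Gamma=y|_\Gamma&\text{on }\Sigma,\\
(y,y_\Gamma)|_{t=0}=Y_0.
\end{cases}
\end{equation}
Here $\Delta_\Gamma$ is the Laplace--Beltrami operator and $\nu$ is the outer normal. The leaders choose $u=(u_1,u_2,u_3)\in\mathcal{U}$ and pay $J(u)=\frac12|u|_\mathcal{U}^2$. Follower $i$ has a target $y_{i,d}\in\mathcal{V}_{i,d}$, chooses $v_i\in\mathcal{V}_i$, and pays
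\[
J_i(u,v_1,v_2)=\frac{\alpha_i}{2}\,\E\int_0^T\!\!\int_{G_{i,d}}|y-y_{i,d}|^2\,dx\,dt+\frac{\beta_i}{2}\,\E\int_0^T\!\!\int_{G_i}|v_i|^2\,dx\,dt .
\]
Throughout the paper we make the geometric assumption of \cite{OBEM}:
\begin{equation}\label{geom}
G_{1,d}=G_{2,d}=:G_d,\qquad G_d\cap G_0\neq\emptyset .
\end{equation}

\begin{thm}\label{main}
Assume \eqref{geom}, and let $\alpha_i,\beta_i>0$, $i=1,2$, be arbitrary. There are a constant $C$ and a continuous increasing function $\rho:[0,T)\to(0,\infty)$, with $\rho(t)\to\infty$ as $t\to T$, such that the following holds. Let $Y_0\in L^2_{\mathcal{F}_0}(\Omega;\LL)$ and $y_{i,d}\in\mathcal{V}_{i,d}$ satisfy
\[
\mathcal{D}:=\E|Y_0|^2_{\LL}+\sum_{i=1}^2\E\int_0^T\!\!\int_{G_d}\rho^2|y_{i,d}|^2\,dx\,dt<\infty .
\]
Then every $u\in\mathcal{U}$ has a unique associated Nash equilibrium. The set of those $u$ for which the resulting solution of \eqref{state} satisfies
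\[
(y(T),y_\Gamma(T))=(0,0)\qquad\mathbb{P}\text{-a.s.}
\]
is nonempty. On this set $J$ has a unique minimizer $\widehat u$, and $J(\widehat u)\le C\mathcal{D}$.
\end{thm}

Constants $C$ may depend on $T$, the sets above, the bounds of the coefficients and the numbers $\alpha_i,\beta_i$. They never depend on initial data, terminal data, sources or targets.

\section{Well-posedness of the equations}\label{s3}
We regard an element of $\LL$ as a function on $\overline G$ with the measure $dx+d\sigma$, and write $\langle\cdot,\cdot\rangle$ for the inner product. Functions on subsets of $G$ are extended by zero to $\overline G$. Let $B_j$ be multiplication by $a_j$ in $G$ and by $b_j$ on $\Gamma$. For processes, adapted or not, put
\[
(X_1,X_2)=\E\int_0^T\langle X_1,X_2\rangle\,dt,\qquad \|X\|^2=(X,X).
\]
In norms involving the bulk gradient $\nabla X$, the space integral is over $G$ only.

Let $\HH^k=\{(y,y_\Gamma)\in H^k(G)\times H^k(\Gamma):y_\Gamma=y|_\Gamma\}$. By \cite[Proposition 2.1]{MMS}, the operator $\A(y,y_\Gamma)=(\Delta y,\Delta_\Gamma y_\Gamma-\partial_\nu y)$ with domain $\HH^2$ is self-adjoint in $\LL$, and $-\A$ is associated with the form
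\[
\fa(y,z)=\int_G\nabla y\cdot\nabla z\,dx+\int_\Gamma\nabla_\Gamma y_\Gamma\cdot\nabla_\Gamma z_\Gamma\,d\sigma\qquad\text{on }\HH^1 .
\]
In particular $e^{t\A}$ is a contraction, and $\A$ extends to a map $\HH^1\to(\HH^1)'$. Set
\[
\mathcal{H}=L^2_\mathcal{F}(0,T;\LL),\qquad \mathcal{E}=L^2_\mathcal{F}(\Omega;C([0,T];\LL))\cap L^2_\mathcal{F}(0,T;\HH^1).
\]
We use three standard facts; see \cite[Chapters 2--4]{LZ} and \cite[Theorems 4.2.4 and 4.2.5]{LR}.

First, for $f,g\in\mathcal{H}$ and $X(0)\in L^2_{\mathcal{F}_0}(\Omega;\LL)$, the equation
\begin{equation}\label{F}
dX=(\A X+B_1X+f)\,dt+(B_2X+g)\,dW
\end{equation}
has a unique solution $X\in\mathcal{E}$, and
\begin{equation}\label{Fest}
\E|X(t)|_{\LL}^2\le C\,\E|X(0)|_{\LL}^2+C\,\E\int_0^t\big(|f|_{\LL}^2+|g|_{\LL}^2\big)\,ds,\qquad 0\le t\le T.
\end{equation}
System \eqref{state} is \eqref{F} for $Y=(y,y_\Gamma)$, with $f=u_1+v_1+v_2$ and $g=U:=(u_2,u_3)$.

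Second, for $f\in\mathcal{H}$ and $z(T)\in L^2_{\mathcal{F}_T}(\Omega;\LL)$, the equation
\begin{equation}\label{B}
dz=-(\A z+B_1z+B_2Z+f)\,dt+Z\,dW
\end{equation}
has a unique solution $(z,Z)\in\mathcal{E}\times\mathcal{H}$, and
\begin{equation}\label{Best}
\E|z(0)|_{\LL}^2\le C\,\E|z(t)|_{\LL}^2+C\,\E\int_0^t|f|_{\LL}^2\,ds,\qquad 0\le t\le T.
\end{equation}
For both equations, weak and mild solutions coincide.

Third, let $X_1,X_2\in\mathcal{E}$ satisfy $dX_j=f_j\,dt+g_j\,dW$, with $f_j\in L^2_\mathcal{F}(0,T;(\HH^1)')$ and $g_j\in\mathcal{H}$. For a deterministic weight $\kappa\in C^1([0,T];C^1(\overline G))$, It\^o's formula for $\kappa X_1$ and $X_2$ gives, in the integrated sense,
\begin{equation}\label{ito}
\frac{d}{dt}\E\langle\kappa X_1,X_2\rangle=\E\big[\langle\kappa_tX_1,X_2\rangle+\langle f_1,\kappa X_2\rangle+\langle f_2,\kappa X_1\rangle+\langle\kappa g_1,g_2\rangle\big].
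\end{equation}

Let $S:\mathcal{H}\to\mathcal{H}$ be the bounded operator that sends $f$ to the solution of \eqref{F} with $X(0)=0$ and $g=0$. By \eqref{ito} with $\kappa=1$, its adjoint $S^*$ sends $f$ to the component $z$ of the solution of \eqref{B} with $z(T)=0$. If $\rho:[0,T)\to(0,\infty)$ is increasing, we may multiply \eqref{Fest} by $\rho(t)^{-2}$ and use $\rho(t)\ge\rho(s)$ for $s\le t$. This gives
\begin{equation}\label{Srho}
\|\rho^{-1}Sf\|\le C\|\rho^{-1}f\|.
\end{equation}

\section{The Nash equilibrium and its characterization}\label{s4}
Let $\chi_d$ be the indicator function of $G_d$, and set
\[
m_i=\frac{\alpha_i}{\beta_i}\chi_i,\qquad m=m_1+m_2\ge0 .
\]

\begin{prop}\label{nash}
Every $u\in\mathcal{U}$ has a unique associated Nash equilibrium. If $Y$ is the resulting state, then
\begin{equation}\label{v}
v_i^\star=-m_iS^*(\chi_dY-y_{i,d}),\qquad i=1,2.
\end{equation}
\end{prop}
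\begin{proof}
Write $Y=Y^u+S(v_1+v_2)$, where $Y^u$ is the state for $v_1=v_2=0$. Since $J_i$ is convex and quadratic in $v_i$, the pair $v=(v_1,v_2)$ is an equilibrium exactly when
\[
\frac{\beta_i}{\alpha_i}v_i+\chi_iS^*(\chi_dY-y_{i,d})=0,\qquad i=1,2.
\]
This is \eqref{v}. It is an affine equation on $\mathcal{V}_1\times\mathcal{V}_2$ with linear part $\operatorname{diag}(\beta_i/\alpha_i)+R^*R$, where $Rv=\chi_dS(v_1+v_2)$. That operator is bounded and coercive, hence invertible.
\end{proof}

For $\phi_T\in L^2_{\mathcal{F}_T}(\Omega;\LL)$, the adjoint system of the leaders' problem is the following pair of equations in $\LL$:
\begin{equation}\label{adj}
\begin{cases}
d\phi=(-\A\phi-B_1\phi-B_2\Phi+\chi_dh)\,dt+\Phi\,dW,&\phi(T)=\phi_T,\\
dh=(\A h+B_1h+m\phi)\,dt+B_2h\,dW,&h(0)=0.
\end{cases}
\end{equation}

\begin{prop}\label{adjprop}
System \eqref{adj} has a unique solution $(\phi,\Phi,h)\in\mathcal{E}\times\mathcal{H}\times\mathcal{E}$, which is linear in $\phi_T$. If $\kappa\in C^1([0,T];C^2(\overline G))$ satisfies $\kappa(T,\cdot)=0$ and $\nabla\kappa=0$ near $\Gamma$, then
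\begin{equation}\label{key}
(\kappa m\phi,\phi)+(\kappa\chi_dh,h)=-(\kappa_th,\phi)+\E\int_Q\phi\,(2\nabla\kappa\cdot\nabla h+h\Delta\kappa)\,dx\,dt .
\end{equation}
\end{prop}
\begin{proof}
Let $\phi^0$ be the first component of the solution of \eqref{B} with $f=0$ and terminal value $\phi_T$. Then \eqref{adj} reads $\phi=\phi^0-S^*k$, $h=S(m\phi)$, with $k=\chi_dh$. It is therefore equivalent to
\[
(I+\chi_dSmS^*\chi_d)k=\chi_dSm\phi^0\qquad\text{in }\mathcal{H}.
\]
The operator on the left is coercive because $m\ge0$, which proves the first claim.

Now integrate \eqref{ito} over $(0,T)$ with $X_1=h$ and $X_2=\phi$. The endpoint terms vanish, and the terms containing $B_1$ and $B_2$ cancel. What remains is
\[
(\kappa m\phi,\phi)+(\kappa\chi_dh,h)=-(\kappa_th,\phi)+\E\int_0^T\big[\fa(h,\kappa\phi)-\fa(\phi,\kappa h)\big]\,dt .
\]
Since $\nabla\kappa=0$ near $\Gamma$, the bracket equals $\int_G\nabla\kappa\cdot(\phi\nabla h-h\nabla\phi)\,dx$. Integrating its second term by parts gives \eqref{key}.
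\end{proof}

\section{Carleman estimates}\label{s5}
Fix a nonempty open set $G'\Subset G_0\cap G_d$, with indicator function $\chi'$. For $\lambda\ge1$ and a positive function $\gamma\in C^2(\overline G)$, put
\[
\tau(t)=\frac{\lambda T^2}{4t(T-t)}\ge\lambda,\qquad \theta(t,x)=e^{-\tau(t)\gamma(x)},\qquad
\I(p)=\|\theta\tau^{3/2}p\|^2+\|\theta\tau^{1/2}\nabla p\|^2 .
\]
In this section, constants do not depend on $\lambda$. We quote the following deterministic result.

\begin{lm}[{\cite[Lemma 3.2]{MMS}}]\label{lm:det}
There are a positive function $\gamma\in C^2(\overline G)$, constant on $\Gamma$, and constants $C$ and $\lambda_0\ge1$ such that
\begin{equation}\label{det}
\I(p)\le C\big(\|\theta(p_t\pm\A p)\|^2+\|\theta\tau^{3/2}\chi'p\|^2\big)
\end{equation}
for either sign, all $\lambda\ge\lambda_0$ and all deterministic $p\in H^1(0,T;\LL)\cap L^2(0,T;\HH^2)$.
\end{lm}

To obtain this form, take $s=\lambda T^2/4$ in \cite{MMS}, fix the other parameters there, and discard some terms on the left. The two signs are exchanged by $t\mapsto T-t$.

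Estimate \eqref{det} remains true if $p\in L^2(0,T;\LL)$ has the stated regularity only on compact subintervals of $(0,T)$. Indeed, take $\zeta_\varepsilon\in C_c^\infty((0,T);[0,1])$ equal to $1$ on $[\varepsilon,T-\varepsilon]$, with $|\zeta_\varepsilon'|\le C/\varepsilon$. Apply \eqref{det} to $\zeta_\varepsilon p$ and let $\varepsilon\to0$, noting that $\sup|\theta\zeta_\varepsilon'|\to0$. Mild solutions of $p_t\pm\A p=f$ with $f\in L^2_{\rm loc}((0,T);\LL)$ have this local regularity \cite[Proposition 2.5(a)]{MMS}. Taking expectations, we see that \eqref{det} holds for every measurable process, adapted or not, whose paths are square-integrable solutions of this kind.

From now on, $\gamma$ is the function of Lemma \ref{lm:det} and $\lambda\ge\lambda_0$. We have $\min\gamma>0$, $\tau\ge1$ and $|\tau'|\le C\tau^2$. Hence, for each fixed $k\ge0$ and $\kappa=\theta^2\tau^k$,
\begin{equation}\label{weights}
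\theta\tau^k\le C,\qquad |\nabla\kappa|\le C\tau\kappa,\qquad |\kappa_t|+|\Delta\kappa|\le C\tau^2\kappa .
\end{equation}
Extended by zero at $t=0$ and $t=T$, this $\kappa$ belongs to $C^1([0,T];C^2(\overline G))$.

We treat the backward equation first. Its noise will be observed everywhere, so it needs no weight.

\begin{lm}\label{lm:back}
If $\phi\in\mathcal{E}$ satisfies $d\phi=(-\A\phi+f)\,dt+g\,dW$ with $f,g\in\mathcal{H}$, then
\[
\|\theta\tau^{3/2}\phi\|^2\le C\big(\|\theta f\|^2+\|g\|^2+\|\chi'\phi\|^2\big).
\]
\end{lm}
\begin{proof}
The mild formula says that $\phi=p-w$, where
\[
p(t)=e^{(T-t)\A}\phi(T)-\int_t^Te^{(s-t)\A}f(s)\,ds,\qquad w(t)=\int_t^Te^{(s-t)\A}g(s)\,dW(s).
\]
It\^o's isometry gives $\|w\|^2\le T\|g\|^2$. The paths of $p$ solve $p_t+\A p=f$, so \eqref{det} applies to $p=\phi+w$. The claim follows because $\theta\tau^{3/2}\le C$.
\end{proof}

In the forward equation the noise will have to be absorbed, so the weight must be kept. We achieve this by damping the convolution.

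\begin{lm}\label{lm:for}
If $h\in\mathcal{E}$ satisfies $dh=(\A h+f)\,dt+g\,dW$ with $f,g\in\mathcal{H}$, then
\[
\I(h)\le C\big(\|\theta f\|^2+\|\theta\tau g\|^2+\|\theta\tau^{3/2}\chi'h\|^2\big).
\]
\end{lm}
\begin{proof}
Let $\kappa=\theta^2\tau^2$. By \eqref{weights}, there is $K\ge1$, independent of $\lambda$, such that
\[
|\kappa_t|+\kappa^{-1}|\nabla\kappa|^2\le(2K-1)\tau^2\kappa .
\]
Define
\[
w(t)=\int_0^t\exp\Big(-K\int_s^t\tau(r)^2\,dr\Big)\,e^{(t-s)\A}g(s)\,dW(s),\qquad 0<t<T.
\]
Then $\E|w(t)|^2_{\LL}\le\|g\|^2$, and on compact subintervals of $(0,T)$ the process $w$ solves
\[
dw=(\A w-K\tau^2w)\,dt+g\,dW .
\]
Since $\kappa(t,\cdot)$ is constant on $\Gamma$, the surface part of $\fa(w,\kappa w)$ is nonnegative. Young's inequality then gives
\[
2\fa(w,\kappa w)\ge\int_G\big(\kappa|\nabla w|^2-\kappa^{-1}|\nabla\kappa|^2w^2\big)\,dx .
\]
Thus \eqref{ito} with $X_1=X_2=w$ and the choice of $K$ yield
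\[
\frac{d}{dt}\E\langle\kappa w,w\rangle+\E\langle\tau^2\kappa w,w\rangle+\E\int_G\kappa|\nabla w|^2\,dx\le\E\langle\kappa g,g\rangle .
\]
Integrate over $(\varepsilon,T-\varepsilon)$ and let $\varepsilon\to0$. As $\kappa(\varepsilon,\cdot)\to0$ uniformly, we obtain
\begin{equation}\label{w}
\I(w)\le\|\theta\tau^2w\|^2+\|\theta\tau\nabla w\|^2\le\|\theta\tau g\|^2 .
\end{equation}
The paths of $p=h-w$ solve $p_t-\A p=f+K\tau^2w$. Therefore \eqref{det} gives
\[
\I(h)\le2\I(p)+2\I(w)\le C\big(\|\theta f\|^2+\|\theta\tau^2w\|^2+\|\theta\tau^{3/2}\chi'h\|^2+\I(w)\big),
\]
and \eqref{w} completes the proof.
\end{proof}

For a solution of \eqref{adj}, we denote the observation by
\[
\Obs=\|\chi_0\phi\|^2+\|\Phi\|^2 .
\]

\begin{prop}\label{coupled}
If $\lambda$ is large enough, every solution of \eqref{adj} satisfies
\begin{equation}\label{carl}
\|\theta\phi\|^2+\|\theta h\|^2\le C\Obs .
\end{equation}
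\end{prop}
\begin{proof}
Let $M=\|\theta\tau^{3/2}\phi\|^2+\I(h)$, which is finite. Apply Lemmas \ref{lm:back} and \ref{lm:for} to the two equations of \eqref{adj}. Since $B_1,B_2,m$ are bounded and $\tau\ge\lambda$,
\[
M\le C\big(\|\theta\phi\|^2+\|\theta\tau h\|^2+\Obs+\|\theta\tau^{3/2}\chi'h\|^2\big)\le C\big(\lambda^{-1}M+\Obs+\|\theta\tau^{3/2}\chi'h\|^2\big).
\]
Choose $\zeta\in C_c^\infty(G_0\cap G_d)$ with $\zeta\ge0$ and $\zeta=1$ on $G'$. Use \eqref{key} with $\kappa=\zeta\theta^2\tau^3$, and drop the nonnegative term $(\kappa m\phi,\phi)$. By \eqref{weights},
\[
\|\theta\tau^{3/2}\chi'h\|^2\le C\,\E\int_Q\chi_0\,\theta\tau^{7/2}|\phi|\,\big(\theta\tau^{3/2}|h|+\theta\tau^{1/2}|\nabla h|\big)\,dx\,dt\le C\sqrt{\Obs M}.
\]
So $M\le C(\lambda^{-1}M+\Obs+\sqrt{\Obs M})$. For large $\lambda$ this gives $M\le C\Obs$, which implies \eqref{carl}.
\end{proof}

\section{Null controllability}\label{s6}
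Fix $\lambda$ as in Proposition \ref{coupled}, and define
\begin{equation}\label{rho}
\rho(t)=\Big(\int_t^T\min_{x\in\overline G}\theta(s,x)^2\,ds\Big)^{-1/2},\qquad 0\le t<T.
\end{equation}
This function is positive, continuous and increasing on $[0,T)$, and it tends to infinity at $T$.

\begin{prop}\label{obs}
Every solution of \eqref{adj} satisfies
\[
\E|\phi(0)|^2_{\LL}+\|\rho^{-1}\sqrt m\,\phi\|^2\le C\Obs .
\]
\end{prop}
\begin{proof}
Take $\kappa=\rho^{-2}$ in \eqref{key}. This weight does not depend on $x$, vanishes at $T$, and satisfies $0\le-\kappa_t\le\theta^2$. Hence, by \eqref{carl},
\[
\|\rho^{-1}\sqrt m\,\phi\|^2+\|\rho^{-1}\chi_dh\|^2=-(\kappa_th,\phi)\le\|\theta h\|\,\|\theta\phi\|\le C\Obs .
\]
Next write \eqref{Best} for $z=\phi$ and $f=-\chi_dh$, multiply it by $-\kappa_t$, and integrate over $(0,T)$. By Fubini's theorem,
\[
\kappa(0)\,\E|\phi(0)|^2_{\LL}\le C\big(\|\theta\phi\|^2+\|\rho^{-1}\chi_dh\|^2\big)\le C\Obs .
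\]
Since $\kappa(0)>0$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The Nash equilibrium is given by Proposition \ref{nash}. Let $Y$ be the state produced by $u\in\mathcal{U}$ and its equilibrium, and let $(\phi,\Phi,h)$ solve \eqref{adj}. Formula \eqref{ito} with $\kappa=1$ gives
\[
\E\langle Y(T),\phi_T\rangle-\E\langle Y_0,\phi(0)\rangle=(u_1,\phi)+(U,\Phi)+(v_1^\star+v_2^\star,\phi)+(\chi_dY,h).
\]
By \eqref{v} and $h=S(m\phi)$, the last two terms add up to $\sum_i(y_{i,d},S(m_i\phi))$. Define the linear maps
\[
\Lambda\phi_T=(\phi|_{G_0},\Phi)\in\mathcal{U},\qquad \ell(\phi_T)=\E\langle Y_0,\phi(0)\rangle+\sum_{i=1}^2\big(y_{i,d},S(m_i\phi)\big),
\]
where the bulk and boundary parts of $\Phi$ are the last two components of $\Lambda\phi_T$. Then $|\Lambda\phi_T|_\mathcal{U}^2=\Obs$, and
\begin{equation}\label{dual}
\E\langle Y(T),\phi_T\rangle=\langle u,\Lambda\phi_T\rangle_\mathcal{U}+\ell(\phi_T)\qquad\text{for all }\phi_T\in L^2_{\mathcal{F}_T}(\Omega;\LL).
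\end{equation}
By \eqref{Srho} and $0\le m_i\le C\sqrt m$, we have $\|\rho^{-1}S(m_i\phi)\|\le C\|\rho^{-1}\sqrt m\,\phi\|$. The Cauchy--Schwarz inequality and Proposition \ref{obs} now give
\[
|\ell(\phi_T)|\le C\sqrt{\mathcal{D}}\;|\Lambda\phi_T|_\mathcal{U}.
\]
Thus $\Lambda\phi_T\mapsto-\ell(\phi_T)$ is a well-defined bounded linear functional on $\operatorname{Ran}\Lambda$. By the Riesz theorem, it is represented by some $\widehat u\in\overline{\operatorname{Ran}\Lambda}$ with $|\widehat u|_\mathcal{U}\le C\sqrt{\mathcal{D}}$.

By \eqref{dual}, $Y(T)=0$ almost surely if and only if $u\in\widehat u+(\operatorname{Ran}\Lambda)^\perp$. For every such $u$ we have $J(u)=J(\widehat u)+J(u-\widehat u)$. Hence $\widehat u$ is a null control and is the unique minimizer of $J$ among null controls.
\end{proof}

\section{Conclusion and discussion}\label{s7}
Theorem \ref{main} contains \cite[Theorem 2.1]{OBEM}. We close with some comments on the two proofs and on the hypotheses.
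\begin{itemize}
\item The two stochastic Carleman estimates quoted in \cite{OBEM} are replaced by Lemmas \ref{lm:back} and \ref{lm:for}, both proved above from one deterministic estimate. Lemma \ref{lm:back} is weaker than the backward estimate used there, since it has no gradient term and no weight on the noise. The theorem needs neither.

\item The proof in \cite{OBEM} uses large $\beta_i$ twice: to construct the equilibrium, and to prove a second coupled Carleman estimate with weights that do not vanish at $t=0$. Here positivity gives the equilibrium. The second Carleman estimate and its modified weights are replaced by the choice $\kappa=\rho^{-2}$ in \eqref{key}. The final step needs no penalization or passage to a weak limit.

\item The weight \eqref{rho} has the same type of growth as the one in \cite{OBEM}. For $T/2\le t\le s\le(T+t)/2$ we have $\tau(s)\le\lambda T/(T-t)$, and therefore $\rho(t)\le Ce^{C/(T-t)}$.

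\item We have kept assumption \eqref{geom} and the leaders $u_2,u_3$ in the noise. Equality of the observation regions gives the positivity in Section \ref{s4}, while $G_d\cap G_0\ne\emptyset$ is needed only for the local estimate in Proposition \ref{coupled}. Dropping the noise controls should not be expected to work for general coefficients. For the Dirichlet problem on an interval, without followers, Huang and Liu \cite{HL} have constructed a smooth noise coefficient for which one localized drift control does not suffice.
\end{itemize}

\end{document}
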